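# A Fourth-Root Law for the Seed Length of Stochastic Rounding in High-Dimensional Fixed-Point Learners

Claude

*Autonomous unpublished manuscript*

***Abstract*—Analyses of stochastic rounding assume fresh randomness at every step, while hardware shares one short generator among many units. This paper determines how many truly random bits are needed. A learner has $d$ fixed-point parameters and runs for $T$ steps. Its increments are arbitrary time-varying $(1/T)$-Lipschitz functions of the parameters, fixed before the seed is drawn. Fresh randomness keeps its root-mean-square deviation from exact arithmetic at $O(\sqrt T)$ grid units per parameter. We prove that, for $d\ge T^4$ and $K\ge C\log T$, the best worst-case deviation attainable when the rounding thresholds are generated from a $K$-bit seed is $\Theta(\sqrt T+T/K^2)$. In this regime, $\Theta(T^{1/4})$ bits in total are necessary and sufficient to match fresh randomness up to a constant factor.**

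The upper bound holds in every dimension, with an explicit generator that broadcasts one number per step. The lower bound uses gradient descent on smooth nonconvex losses tailored to the generator. If parameters interact only within groups of bounded size, any maximal-length linear-feedback shift register (LFSR) of period at least $T$ achieves deviation $O(\sqrt T\log^2T)$.

## I. Introduction

Stochastic rounding lets a low-precision learner respond to updates smaller than its grid spacing [2]. Generating the random bits is a substantial cost [7], so implementations commonly use small LFSRs [6].

Felix's bit-serial probability estimator [1] shows the resulting gap between theory and hardware. Its exact statistical law assumes independent random bits, but its area argument assumes that many units share one LFSR. That paper checks the substitution experimentally for a single unit. It leaves open both the effect of sharing and the extension to richer multivariate learners.

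The difficulty is feedback. The state depends on earlier rounding decisions, so it carries information about the seed. The next increment can therefore be correlated with the next rounding threshold.

Existing error analyses exclude this correlation by requiring rounding to be unbiased given the past [3], [4]. El Arar, Fasi, Filip and Mikaitis [5] analyze limited-precision rounding and recommend about $\frac12\log_2T$ fresh bits per rounding for computations of length $T$. Sharing each random number across coordinates then gives $O(T\log T)$ bits in total. Generators for space-bounded computation [8], [9] need seeds at least as long as the learner's state, which grows with $d$. We know of no earlier unconditional, dimension-free guarantee for this class of learners that uses $o(T)$ bits.

Our construction uses several known ideas. Random shifts before rounding permit seed reuse in Saks and Zhou [10] and in Hoza and Klivans [11], who spend fresh bits in every adaptive round. Averaging a discontinuity by dither is classical in control [12]. We also use polynomial generators with bounded independence [13] and Kolmogorov's dyadic chaining.

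**Contributions.**

1. *A dimension-free generator (primary result).* For $T$ steps of any $(1/T)$-Lipschitz fixed-point learner, $K\ge C\log T$ bits give deviation $O(\sqrt T+T/K^2)$. The learner's dimension and computational power are unrestricted (Sec. IV).
2. *A matching lower bound.* When $d\ge T^4$, no generator does better, even for gradient descent on time-varying smooth losses (Sec. V).
3. *A guarantee for shared LFSRs.* For noninteracting groups of bounded size, including the fixed-width units of [1], a maximal-length LFSR of period at least $T$ loses only a factor $O(\log^2T)$ over the same horizon (Sec. VI).

## II. The Rounding Primitive

### A. State and Error

We take the grid spacing to be 1. For $a\in\mathbb R^d$, write
$$\operatorname{avg}a=\frac1d\sum_i a_i,\qquad \|a\|^2=\frac1d\sum_i a_i^2 .$$
For random $a$, write $\|a\|_E^2=\mathbb E\|a\|^2$. Floors act coordinatewise, and $\{\cdot\}$ denotes fractional part. Unnumbered constants $c,C$ are positive and absolute.

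A *system* consists of a start $x_0\in\mathbb Z^d$ and maps $g_0,\dots,g_{T-1}:\mathbb R^d\to\mathbb R^d$ satisfying
$$\|g_t(a)-g_t(a')\|\le\|a-a'\|/T.$$
The dependence on $t$ includes the data stream, which is arbitrary. Gradient descent with step $1/T$ on losses with 1-Lipschitz gradients is an example.

A *$K$-bit generator* maps a uniform seed $\omega\in\{0,1\}^K$ to *dithers* $u_0,\dots,u_{T-1}\in[0,1)^d$. The system may depend on the generator but not on the seed. The exact and rounded runs are
$$x_{t+1}=x_t+g_t(x_t),\qquad s_{t+1}=s_t+\lfloor g_t(s_t)+u_t\rfloor,\qquad s_0=x_0. \tag{1}$$
Put $e_t=s_t-x_t$. The *error* is $\max_{t\le T}\|e_t\|_E$.

Any dithers give error at most $2T$. Fresh uniform dithers give ordinary stochastic rounding. For them, $\|e_{t+1}\|_E^2\le(1+1/T)^2\|e_t\|_E^2+1/4$, so the error is $O(\sqrt T)$.

The fixed-width learner of [1] is an instance of (1). Its scan compares a random word $r$ with its payload $j$, both in $\{0,\dots,N-1\}$. It moves up when the observation is $o_t=1$ and $r>j$, and down when $o_t=0$ and $r<j$. This is (1) with
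$$g_t(j)=\frac{(N-1)o_t-j}{N},\qquad u_t=\frac rN.$$
The horizon $T=N$ is its adaptation time.

### B. The Generator

The generator adds a slowly changing random phase to a pseudorandom sequence. Fine digits of the phase are refreshed more often than coarse ones.

Let $T$ be large and let $M=2^J$ satisfy $2\le M\le\sqrt T$. Let $Q$ be the power of two in $[T,2T)$. For $1\le j\le J$, let $m_j$ be the largest power of two with
$$m_j\le \frac{T}{256}\,2^{-(J+j)/4}. \tag{2}$$

**Algorithm 1** Shared dither with a slowly refreshed phase

1. Draw a uniform polynomial $P$ of degree at most 13 over $\mathrm{GF}(Q)$, whose elements are identified with $0,\dots,Q-1$.
2. For $t=0,\dots,T-1$:
   - For every $j$ such that $m_j$ divides $t$, replace $b_j$ by a fresh fair bit.
   - Set $v_t=P(t)/Q$ and $z_t=\sum_{j=1}^Jb_j2^{-j}$.
   - Send $u_t=\{v_t+z_t\}$ to every coordinate.

The $v_t$ are 14-wise independent [13]. The generator stores $O(\log T)$ bits. The number of random bits it consumes is
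$$14\log_2Q+\sum_j\lceil T/m_j\rceil\le14\log_2Q+4000\sqrt M. \tag{3}$$

## III. Randomness Profile

**Theorem 1** (Upper bound). *For $T\ge2$ and $K\ge C\log T$, there is a $K$-bit generator with error at most $C(\sqrt T+T/K^2)$ on every system in every dimension. It gives all coordinates the same dither.*

**Theorem 2** (Lower bound). *Let $T\ge2$, $K\ge1$ and $d\ge T^4$. For every $K$-bit generator, there are losses $f_0,\dots,f_{T-1}$ with 1-Lipschitz gradients such that the system $x_0=0$, $g_t=-\nabla f_t/T$ satisfies*
$$\|e_T\|_E\ge c\,(\sqrt T+T/K^2).$$

**TABLE I.** Randomness and worst-case error over $T$ steps.

| Source | Random bits | Error | Scope |
|---|---|---|---|
| One fresh shared dither per step | $O(T\log T)$ | $O(\sqrt T)$ | all $d$ |
| Algorithm 1 | $O(T^{1/4})$ | $O(\sqrt T)$ | all $d$ |
| Any generator | $K$ | $\Omega(\sqrt T+T/K^2)$ | $d\ge T^4$ |
| Maximal-length LFSR | $O(\log T)$ | $O(\sqrt T\log^2T)$ | bounded noninteracting groups |

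For contractive learners, reseeding extends the upper bound to all times.

**Corollary 3.** *Let $0<\lambda\le1/2$ and $\kappa\ge1$. Suppose that, for all $t\ge0$, the map $g_t$ is $\lambda$-Lipschitz and $x\mapsto x+g_t(x)$ is $(1-\lambda/\kappa)$-Lipschitz. Then an average of $O(\lambda^{3/4})$ random bits per step gives $\sup_t\|e_t\|_E=O(\kappa\lambda^{-1/2})$ in every dimension.*

*Proof.* Use an independent seed of $O(T^{1/4})$ bits in each epoch of $T=\lfloor1/\lambda\rfloor$ steps. Conditionally on the past, Theorem 1 bounds by $C\sqrt T$ the deviation from the exact run restarted at the epoch's initial state. The error inherited from earlier epochs contracts by a factor at most $e^{-1/(2\kappa)}$ per epoch. Sum the geometric series. ∎

For example, this covers gradient descent with step $\eta\le1/(2L)$ on $L$-smooth, $\mu$-strongly convex losses, with $\lambda=\eta L$ and $\kappa=L/\mu$.

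## IV. Analytical Foundations: Proof of Theorem 1

Bounded $T$ is covered by the trivial bound $2T$, so assume $T$ is large. We show that Algorithm 1 has error $O(T/M)$. By (3), the theorem follows on taking $M$ to be the largest power of two not exceeding $\min(\sqrt T,(K/8000)^2)$.

### A. Noise and Feedback

Let $y_t=g_t(x_t)$, which is not random, and let $\delta_t=g_t(s_t)-y_t$. Then
$$e_t=\sum_{\tau<t}(\xi_\tau+\phi_\tau),\qquad \xi_t=\lfloor y_t+u_t\rfloor-y_t,\qquad \phi_t=\lfloor y_t+\delta_t+u_t\rfloor-\lfloor y_t+u_t\rfloor. \tag{4}$$
We call $\xi_t$ the *noise* and $\phi_t$ the *feedback*. For real $a$ and $\delta$,
$$|\lfloor a+\delta\rfloor-\lfloor a\rfloor|\le|\delta|+\mathbf 1[\operatorname{dist}(a,\mathbb Z)\le|\delta|]. \tag{5}$$

Given all phase bits, the $u_t$ are pairwise independent and uniform on the multiples of $1/Q$ in $[0,1)$. Each coordinate of $\xi_t$ then has bias at most $1/Q$ and variance at most $1/4$. Hence
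$$\Big\|\sum_{\tau<t}\xi_\tau\Big\|_E\le2\sqrt T. \tag{6}$$

### B. Feedback Under a Random Phase

Put $m=m_J$. Divide time into consecutive *blocks* of length $m$, the last possibly shorter. Every $m_j$ is a multiple of $m$, so the same $J$ seed bits determine the phase throughout a block. Call them its *active bits*.

**Lemma 4.** *Let $\theta_t$ be finitely many points of $\mathbb R/\mathbb Z$, with at most $2m/M$ in each arc $[l/M,(l+1)/M)$. Fix numbers $\Delta_t\ge0$. For $z$ uniform on the multiples of $1/M$, let $N(z)$ count the $t$ with $\operatorname{dist}(\theta_t+z,\mathbb Z)\le\Delta_t$. Then*
$$\mathbb E\,N(z)^2\le32\,m\sum_t(\Delta_t+1/M)^2.$$

*Proof.* Index $t$ is counted with probability at most $2(\Delta_t+1/M)$. If $t$ and $t'$ are both counted and $\Delta_{t'}\le\Delta_t$, then $\theta_{t'}$ is within $2\Delta_t$ of $\theta_t$. The number of such $t'$ is at most
$$(4\Delta_tM+2)\,\frac{2m}M\le8m(\Delta_t+1/M).$$
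Multiply these two bounds, sum over $t$, and double to account for the order of the pair. ∎

Call a block and a coordinate $i$ *regular* if the points $\theta_t=y_{t,i}+v_t$, for $t$ in the block, satisfy the hypothesis of Lemma 4. Each point lies in a given arc with probability $1/M$. By 14-wise independence, the count in an arc has fourteenth central moment at most $C(m/M)^7$. Since $m/M\ge T^{1/4}/512$, the probability of irregularity is at most
$$CM(M/m)^7\le C\,T^{-5/4}\le1/T.$$

Lemma 4 needs widths that do not depend on the phase. We therefore define an *envelope* $\Delta_t$. Hold all other seed bits fixed, and rerun the learner under each of the $M$ settings of the bits active at time $t$. Let $\Delta_{t,i}$ be the largest resulting value of $|\delta_{t,i}|$. Put
$$\Gamma_n=\frac1M+\max\big\{\|\Delta_t\|_E:\ t\text{ lies in the first }n\text{ blocks}\big\}.$$

Within block $n$, the phase is independent of the envelopes and of the $v_t$. Apply (5), use Lemma 4 in the regular case, and bound the number of indicator terms by $m$ otherwise. For any subinterval $I$ of the block, this gives
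$$\Big\|\sum_{t\in I}\phi_t\Big\|_E\le m\Gamma_n+\sqrt{32}\,m\Gamma_n+\frac m{\sqrt T}\le8m\Gamma_n. \tag{7}$$
Consequently, up to and including the end of block $n$,
$$\|e_t\|_E\le2\sqrt T+8m\sum_{l\le n}\Gamma_l. \tag{8}$$

### C. The Influence of One Bit

Fix $t$ in block $n$. A superscript $(j)$ denotes the run in which the $j$th active bit is flipped.

**Lemma 5.** $\ \|e_t-e_t^{(j)}\|_E\le(2^{1-j}m_j)^{1/2}+16\,m_j\Gamma_n$.

*Proof.* The runs agree until that bit is drawn. The time since then is covered by at most $m_j/m$ of the first $n$ blocks. The flipped seed is also uniform, so (7) bounds the feedback accumulated in either run by $8m_j\Gamma_n$.

For the noise, condition on all phase bits. During this period the two dithers differ by a rotation through $2^{-j}$, and both are uniform on the same grid. On the circle, $u\mapsto\lfloor y+u\rfloor$ is a constant plus the indicator of an arc. Thus each coordinate of $\xi_\tau-\xi_\tau^{(j)}$ has mean zero, has magnitude at most 1, and is nonzero with probability at most $2^{1-j}$. These differences are pairwise independent over $\tau$, which gives the first term. ∎

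### D. Bounding the Envelope

Let $H_j$ be the average of $\delta_t$ over active bits $j+1,\dots,J$, so that $H_J=\delta_t$. Jensen's inequality and the Lipschitz condition give
$$\|H_0\|_E\le\frac{\|e_t\|_E}T,\qquad \|H_j-H_{j-1}\|_E\le\frac{\|e_t-e_t^{(j)}\|_E}{2T}.$$
The difference $H_j-H_{j-1}$ depends on only $j$ active bits. In each coordinate, its largest square over these bits is at most $2^j$ times its average square. Telescoping and Lemma 5 therefore yield
$$\|\Delta_t\|_E\le\frac{\|e_t\|_E}T+\frac1{2T}\sum_{j=1}^J\Big(\sqrt{2m_j}+16\cdot2^{j/2}m_j\Gamma_n\Big). \tag{9}$$

The schedule (2) makes both sums geometric:
$$\sum_j\sqrt{2m_j}\le\sqrt T,\qquad \sum_j2^{j/2}m_j\le\frac{7T}{256}.$$
Substitute these and (8) into (9), using $m/T\le1/256$ and $T^{-1/2}\le1/M$. The resulting bound increases with $n$, so it also covers all earlier blocks:
$$\Gamma_n\le\frac{7}{2M}+\frac{8m}T\sum_{l<n}\Gamma_l+\frac14\Gamma_n.$$
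Since $(n-1)m\le T$, induction gives
$$\Gamma_n\le\frac5M\Big(1+\frac{11m}T\Big)^{n-1}\le\frac{5e^{11}}M.$$
By (8), the error is $O(T/M)$. ∎

## V. Coupled Units: Proof of Theorem 2

The construction exploits an amplification available in high dimension. When a fraction $a$ of the coordinates lie within $a$ of a rounding threshold, a perturbation of norm $a^{3/2}$ can push them across and create drift $a$. Trajectories at distance $D$ can receive perturbations differing by $D/T$, so they can be driven apart at speed about $(D/T)^{2/3}$. After $r$ steps this speed is of order $(r/T)^2$. A $K$-bit generator leaves predictable stretches of about $T/K$ steps, which permits drift of order $K^{-2}$ per step. We now make this precise.

### A. Reductions

First take $g_t\equiv y_t$, with independent uniform entries $y_{t,i}\in[0,1)$. For each seed, the errors $u_{t,i}-\{y_{t,i}+u_{t,i}\}$ are independent over $t$ and have variance $1/12$. Hence some fixed choice of these linear losses has $\|e_T\|_E^2\ge T/12$.

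It remains to prove the bound $cT/K^2$ for large $T$ and $K\le T^{1/4}$. We may take $d=T^4$. For larger $d$, apply the construction separately to disjoint groups of $T^4$ coordinates, which cover at least half of all coordinates.

Fix a smooth cutoff $\chi$ equal to 1 on $[0,1/4]$ and 0 on $[1/2,\infty)$. Consider the gradient of
$$s\mapsto\langle\pi,s-p\rangle\,\chi(\|s-p\|/D), \tag{10}$$
where the inner product is the standard one. This gradient equals $\pi$ when $\|s-p\|\le D/4$ and vanishes when $\|s-p\|\ge D/2$. Differentiation shows that its norm is at most $C_0\|\pi\|$ and its Lipschitz constant is at most $C_0\|\pi\|/D$, where $C_0\ge1$ depends only on $\chi$. Set
$$C_1=2C_0,\quad C_2=C_1+3+C_1^2,\quad \beta=(2000C_1)^{-2},\quad n=\lceil40(C_2+1)K\rceil,\quad m=\lfloor T/n\rfloor.$$
We use $n$ consecutive *windows* of length $m$, and set $g_t=0$ afterwards.

### B. Recording the Dithers

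Independently designate each coordinate as *working* with probability $1/2$. Otherwise make it a *probe* for a uniformly chosen time. A probe has increment zero except at its assigned time, when its increment is a number drawn uniformly from $[0,1)$. It thus stores one rounding outcome permanently.

For two seeds $\omega,\omega'$, coordinate $i$ is a probe for time $t$ that distinguishes them with probability $|u_{t,i}(\omega)-u_{t,i}(\omega')|/(2T)$. If
$$\sum_i|u_{t,i}(\omega)-u_{t,i}(\omega')|>T^{3/2},$$
then all probes for time $t$ fail to distinguish them with probability at most $e^{-\sqrt T/2}$. There are at most $4^KT$ triples $(\omega,\omega',t)$. We can therefore fix the probes so that no such failure occurs and the set $W$ of working coordinates has size at least $d/3$.

Let $\rho_t(\omega)$ be the contents of the probes at time $t$. It determines $\rho_{t'}(\omega)$ for every $t'<t$.

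We construct the losses one window at a time. Suppose they are fixed before the window starting at $t_0$. Partition the seeds into *classes* according to their state $s_{t_0}$. In each class $q$, choose a most likely value of $\rho_{t_0+m}$. Call the seeds with that value *loyal*, and choose one of them as the *leader* $\omega_q$. Throughout the window, every loyal $\omega\in q$ satisfies
$$\sum_i|u_{t,i}(\omega)-u_{t,i}(\omega_q)|\le T^{3/2}. \tag{11}$$

A distribution with largest atom $p$ has entropy at least $\log_2(1/p)\ge1-p$. Since $s_{t_0}$ contains $\rho_{t_0}$,
$$\Pr[\text{not loyal}]\le H(\rho_{t_0+m}\mid s_{t_0})\le H(\rho_{t_0+m}\mid\rho_{t_0}).$$
By the entropy chain rule,
$$\mathbb E[\text{number of windows in which }\omega\text{ is not loyal}]\le K. \tag{12}$$

### C. Separating the Classes

Write $t=t_0+r$ with $0\le r<m$, and put
$$a_r=\frac{\beta(r+1)^2}{T^2},\qquad A_r=\sum_{l<r}a_l\ge\frac{\beta r^3}{3T^2}.$$
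The definition and bound for $A_r$ also apply at $r=m$.

For $i\in W$, draw independent uniform numbers $y_{t,i}\in[0,1)$ and independent fair bits $\sigma_{q,i}$. On probes, $y_{t,i}$ is the increment already assigned. The *push* for class $q$ is zero on probes, and on $W$ it is
$$\pi_{q,t,i}=a_r\,\sigma_{q,i}\,\mathbf 1\big[\{y_{t,i}+u_{t,i}(\omega_q)\}\ge1-a_r\big].$$
The *planned run* of a loyal seed $\omega\in q$ starts at $s_{t_0}(\omega)$ and has increments $\lfloor y_t+\pi_{q,t}+u_t(\omega)\rfloor$. Let $p_{q,t}$ be the planned position of the leader.

**Lemma 6.** *The $y_{t,i}$ and $\sigma_{q,i}$ can be fixed so that the following hold throughout the window.*

- *(a) For every seed, at most $3da_r$ working coordinates satisfy $\operatorname{dist}(y_{t,i}+u_{t,i},\mathbb Z)\le a_r$. In particular, $\|\pi_{q,t}\|\le2a_r^{3/2}$.*
- *(b) For every loyal seed, the push raises the rounded increment in at least $da_r/10$ coordinates and lowers it in none.*
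- *(c) The planned increments of a loyal seed and its leader differ in at most $4T^{3/2}$ working coordinates, by one unit each.*
- *(d) For $q\ne q'$ and $r\ge1$, $\ \sum_{i\in W}|p_{q,t,i}-p_{q',t,i}|\ge dA_r/80$.*

*Proof.* The counts in (a)–(c) are sums of independent indicators, and $da_r\ge\beta T^2$. The mean in (a) is at most $2da_r$.

In (b), coordinate $i$ is raised exactly when $\sigma_{q,i}=1$ and the fractional parts for both $\omega$ and $\omega_q$ are at least $1-a_r$. This has probability at least $\frac12(a_r-|u_{t,i}(\omega)-u_{t,i}(\omega_q)|)$. By (11), the mean is at least $\frac12(da_r/3-T^{3/2})\ge da_r/8$.

In (c), the variable $\{y_{t,i}+\pi_{q,t,i}\}$ has density at most 2. By (11), the mean is at most $2T^{3/2}$. Chernoff bounds show that each instance of (a)–(c) fails with probability at most $e^{-cT^{3/2}}$.

For (d), let $N_i\le r$ count the times among the first $r$ steps at which the indicator in $\pi_{q,\cdot,i}$ equals 1. These numbers depend only on $y$. Whenever (b) holds, $S=\sum_iN_i\ge dA_r/10$.

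Condition on any $y$ with this property and on the bits of class $q'$. The $i$th coordinate difference is now a constant plus $\sigma_{q,i}N_i$. Its magnitude is at least $N_i/2$ for at least one value of $\sigma_{q,i}$. The sum in (d) is therefore at least $\frac12\sum_iN_iB_i$ for independent fair bits $B_i$. By Hoeffding's inequality, it is below $S/8$ with probability at most $e^{-S/(8r)}\le e^{-\beta T^2/80}$.

A union bound over $O(4^KT)$ events completes the proof. ∎

### D. Constructing the Losses

Define $D_0=T^{-2}$, and for $r\ge1$ define $D_r=\max(A_r/80,\sqrt{A_r/80})$. Then
$$D_r\ge\frac{\beta(r+1)^3}{2000\,T^2}. \tag{13}$$

At $r=0$, distinct leaders occupy distinct integer points, so their distance is at least $d^{-1/2}=D_0$. For $r\ge1$, measure distance using only the working coordinates, still normalized by $d$. An integer vector $X$ satisfies both $\|X\|\ge\operatorname{avg}|X|$ and $\|X\|^2\ge\operatorname{avg}|X|$. By (d), distinct leaders are therefore at least $D_r$ apart. By (c), a loyal planned run is within $2rT^{-5/4}$ of its leader, and this is at most $D_r/4$ for large $T$.

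Let $h_t$ be the sum over classes of the gradients (10), with $\pi=\pi_{q,t}$, $p=p_{q,t}$ and $D=D_r$. For $r\ge1$, the cutoff uses only the working coordinates. The supports have disjoint interiors, so (a) and (13) give
$$\sup_s\|h_t(s)\|\le C_1a_r^{3/2},\qquad \operatorname{Lip}(h_t)\le\frac{C_1a_r^{3/2}}{D_r}\le\frac1T. \tag{14}$$
Set $g_t=y_t+h_t$. This equals $-\nabla f_t/T$ for a loss $f_t$ with 1-Lipschitz gradient.

By induction on $r$, every loyal seed receives exactly its class's push and follows its planned run. The probes also behave as specified for all seeds. At $r=0$ every seed is at a cutoff center, and for $r\ge1$ the field $h_t$ has no probe component. This completes the window.

### E. Accumulating the Drift

Let $\psi_t=\lfloor y_t+h_t(s_t)+u_t\rfloor-\lfloor y_t+u_t\rfloor$. For a loyal seed, (b) gives $\operatorname{avg}\psi_t\ge a_r/10$. For any seed, (5), (a), (14) and Markov's inequality give
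$$\operatorname{avg}|\psi_t|\le\|h_t(s_t)\|+3a_r+\frac{\|h_t(s_t)\|^2}{a_r^2}\le C_2a_r.$$
Using (12),
$$\mathbb E\sum_t\operatorname{avg}\psi_t\ge A_m\Big(\frac{n-K}{10}-C_2K\Big)\ge\frac{3nA_m}{40}.$$
The effect on the exact run is much smaller. Since $a_r\le\beta$,
$$\sum_t\|h_t(x_t)\|\le C_1\sqrt\beta\,nA_m=\frac{nA_m}{2000}.$$

Let $e_T^0$ be the final deviation of the comparison system obtained by deleting every $h_t$. That system has linear losses, and
$$e_T-e_T^0=\sum_t\big(\psi_t-h_t(x_t)\big).$$
Since $m\ge T/(2n)$,
$$\|e_T\|_E+\|e_T^0\|_E\ge\mathbb E\operatorname{avg}(e_T-e_T^0)\ge\frac{nA_m}{20}\ge\frac{\beta T}{480\,n^2}.$$
As $n=O(K)$, one of the two systems has final deviation at least $cT/K^2$. ∎

## VI. Uncoupled Units: The Shared LFSR

By Theorem 2, an LFSR with $O(\log T)$ bits can have error $\Omega(T/\log^2T)$. We now show that this requires large interacting groups.

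A *maximal-length LFSR* has state $A^t\omega\in\mathbb F_2^L$, where $A$ has a primitive characteristic polynomial and $\omega$ is uniform and nonzero. Each coordinate forms a $w$-digit binary dither from $w$ fixed, linearly independent linear functions of this state. Different coordinates may share these functions arbitrarily.

**Theorem 7.** *Let $2^L>T\ge2$ and $\frac12\log_2T\le w\le L$. Suppose the coordinates of a system split into groups of size at most $d_0$, and each group's increments depend only on that group. Then the error is at most $e^{C\sqrt{d_0}}\,w\sqrt T\log T$.*

*Proof.* We first show that, for any fixed reals $y_t$, any coordinate $i$ and any time interval $I$,
$$\mathbb E\Big(\sum_{t\in I}\big(\lfloor y_t+u_{t,i}\rfloor-y_t\big)\Big)^2\le Cw^2|I|. \tag{15}$$

Expand each summand in Walsh characters of the dither digits. The constant coefficient has magnitude at most $2^{-w}\le T^{-1/2}$. The summand has a single unit jump, so a character whose finest digit is $l$ has coefficient at most $2^{1-l}$ in magnitude. There are $2^{l-1}$ such characters.

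By primitivity, a fixed nonconstant character corresponds at different times to different linear functions of $\omega$. Its values are therefore orthonormal for $\omega$ uniform on $\mathbb F_2^L$. The triangle inequality bounds the $L^2$ norm of the sum by $(w+1)\sqrt{|I|}$. Excluding $\omega=0$ at most doubles the mean square, which proves (15).

Now fix a group and use the decomposition (4). If $T<10\sqrt{d_0}$, the trivial bound suffices. Otherwise divide time into $n=O(\sqrt{d_0})$ intervals of length at most $T/(10\sqrt{d_0})$. Define
$$B=\max_{t,i}\Big|\sum_{\tau<t}\xi_{\tau,i}\Big|,$$
$$Z=\max_{I,i,a}\Big|\sum_{t\in I}\big(\lfloor y_{t,i}+u_{t,i}+a\rfloor-\lfloor y_{t,i}+u_{t,i}-a\rfloor-2a\big)\Big|.$$
Here $i$ ranges over the group, $I$ over the $n$ intervals, and $a$ over the powers of two in $[1/T,1]$.

Both variables have $L^2$ norm at most $Cw\sqrt{d_0T}\log T$. For $Z$, bound the squared maximum by the sum of squares and apply (15). For $B$, do the same at each dyadic interval length, noting that every prefix is a union of dyadic intervals of distinct lengths.

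For $0\le\Delta<1$, choose an allowed $a$ with $\Delta<a\le2\Delta+2/T$. The definition of $Z$ gives
$$\#\{t\in I:\operatorname{dist}(y_{t,i}+u_{t,i},\mathbb Z)\le\Delta\}\le4\Delta|I|+4+Z.$$
This bound is trivial for $\Delta\ge1$.

Let $E_l$ be the largest $|e_{t,i}|$ in the group through the end of interval $l$. On that interval, $|\delta_{t,i}|\le\sqrt{d_0}\,E_l/T$. Using this value for $\Delta$ in (5) gives
$$E_l\le E_{l-1}+2B+Z+4+\tfrac12E_l.$$
Hence $E_n\le2^{n+1}(2B+Z+4)$. Take $L^2$ norms and average over groups. ∎

The conditional units of [1] interact only at readout. In their fixed-width regime, Theorem 7 therefore applies with $d_0=1$ and $T=N$, for any number of units and any fixed observation stream.

## VII. Conclusion

For $(1/T)$-Lipschitz fixed-point learners in dimension $d\ge T^4$, the optimal $T$-step error from $K\ge C\log T$ seed bits is $\Theta(\sqrt T+T/K^2)$. One broadcast dither with a slowly refreshed phase attains it. A shared LFSR of logarithmic length is nearly as accurate as fresh randomness for small noninteracting groups, but in the worst coupled case it comes within logarithmic factors of the trivial error bound.

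**Limitations.** The results concern a uniform grid and dithers determined by the seed. They do not cover floating-point formats or error feedback with additional per-parameter memory. The constants are large and have not been optimized. Beyond one adaptation time, Corollary 3 requires contraction and loses a factor $\sqrt\kappa$ relative to the usual bound for fresh dithers.

The lower-bound losses are nonconvex and time-varying. Their construction enumerates all $2^K$ seeds, so it gives no efficient attack on a cryptographic generator. The optimal seed length remains open for convex losses and for dimensions between a constant and $T^4$.
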